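# Necessary Transactions: The Cost of One Account That Runs Dry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of bank accounts affects the time needed to find a *necessary transaction*, one whose removal decreases the maximum flow of money between two given accounts. The input has $n$ accounts and $m$ transactions at distinct times. Known algorithms for necessary edges use $\Theta(m)$ max flow computations on such an input.

A standard dynamic program takes $O(2^n m)$ operations. We prove that under the Strong Exponential Time Hypothesis (SETH) the base 2 is optimal among algorithms almost linear in $m$, even if only one account ever has a balance that does not exceed the flow value. If there is no such account, we find all necessary transactions with $O(p\log m)$ max flow computations, where $p<n^2$ is the number of ordered pairs of accounts that transact. Under SETH this dependence on $p$ cannot be improved polynomially. In the same case we show that the necessary transactions have minimum cuts lying on $n-2$ nested chains, and that this bound is sharp.

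## 1 Introduction

An edge of a flow network is *necessary*, or *vital*, if removing it decreases the maximum flow. Gonshorovitz [11] showed how to find all necessary edges with $O(|V|)$ max flow computations instead of the obvious $|E|$. The motivation was money laundering. If as much illegal money as possible went from $s$ to $t$, then an audit of one necessary transaction is certain to find some of it. We use the transaction model of [11], with distinct timestamps.

**Definition 1 (Transaction Graph).** *A transaction graph has $n$ accounts, including a source $s$ and a target $t$, and $m$ transactions $e_1,\dots,e_m$ in order of time. Transaction $e_i$ moves an amount $c_i>0$ from its payer $u_i$ to its payee $v_i\ne u_i$, and has a removal cost $r_i$. Each account $v$ has an opening balance $b_0(v)$, and $b_i(v)$ is its balance after $e_i$. All these numbers are nonnegative integers.*

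*A flow assigns a value $f_i\in[0,c_i]$ to each transaction. In every account other than $s$ and $t$, the flow received so far minus the flow forwarded so far must always lie between zero and the balance, and must end at zero. The maximum net flow into $t$ is denoted by $\lambda$.*

Removing $e_i$ means requiring $f_i=0$. The balances do not change, since the transaction did take place and is merely known to be clean. Let $\lambda_e$ be the maximum flow after removing $e$. The *vitality* of $e$ is $\lambda-\lambda_e$, and $e$ is necessary if its vitality is positive.

**Definition 2 (Min Necessary Transaction Problem).** *Given a transaction graph, find a necessary transaction of minimum removal cost, or report that there is none.*

In [11], time is handled by expanding the transaction graph into an ordinary network. That network has up to two nodes per transaction, so $|V|$ and $|E|$ are both of order $m$. The saving from $|E|$ to $|V|$ therefore disappears in the application that motivated it. This suggests the following question.

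> Can the number of max flow computations be bounded by the number of *accounts*, or by a polynomial in it?

The answer depends on the balances.

**Definition 3.** *An account is liquid if its balance exceeds $\lambda$ at all times. The accounts $s$ and $t$, whose balances do not restrict the flow, always count as liquid. A transaction graph is liquid if all its accounts are.*

For liquid graphs, a polynomial in $n$ times $\log m$ computations suffice. Under SETH, a single account that is not liquid forces an exponential dependence on $n$.

## 2 Results

We start with the upper bound for general transaction graphs, which uses standard methods.

**Proposition 4.** *The vitalities of all transactions can be computed with $O(2^n m)$ arithmetic operations.*

For polynomially bounded numbers a maximum flow takes time $m^{1+o(1)}$ [8, 7]. The better of Proposition 4 and the trivial algorithm then runs in time $\min(2^n,m)\cdot m^{1+o(1)}$. Our first theorem matches this bound at every exponent.

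**Theorem 5.** *Assume SETH, and fix $0<\gamma\le1$ and $\epsilon>0$. No algorithm solves Min Necessary Transaction in time $O(m^{1+\gamma-\epsilon})$ on all instances with $n\le\gamma\log_2 m$. This holds even if all accounts but one are liquid and all numbers are $O(m^2)$.*

Taking $\gamma=1$ excludes both $(2-\epsilon)^n m^{1+o(1)}$ and $2^{o(n)}m^{2-\epsilon}$ time. Without the one exceptional account, the exponential dependence disappears. Let $p\le n(n-1)$ be the number of distinct pairs (payer, payee).

**Theorem 6.**

1. *In a liquid transaction graph, all vitalities can be computed with at most $p\,(1+\log_2(m/p))$ max flow computations on networks of size $O(m)$, and $O(m)$ further operations per computation.*
2. *Assume SETH, and fix $0<\gamma\le1$ and $\epsilon>0$. No algorithm solves Min Necessary Transaction in time $O(m^{1+\gamma-\epsilon})$ on all liquid instances with $n,p\le m^\gamma$ and all numbers $O(m^2)$.*

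Our third theorem concerns structure. In an ordinary network, $|V|-1$ cuts suffice to provide a minimum cut after the removal of any necessary edge [6]. A liquid transaction graph with three accounts can already require $m/2$ cuts. However, the number of accounts does bound the number of *chains*, that is, families of cuts ordered by inclusion. Cuts here are cuts of the expanded network $G$, defined in Section 4.

**Theorem 7.** *For every liquid transaction graph with $n\ge3$ accounts, there are at most $n-2$ chains of cuts that together contain a minimum cut of $G-e$ for every necessary transaction $e$. The bound is attained for every $n\ge3$. With four accounts, one of which is not liquid, $m/3$ chains may be needed.*

The reduction also applies to ordinary networks. Under SETH, the $O(|V|)$ max flow computations of [11, 6] cannot be improved polynomially on sparse graphs.

**Corollary 8.** *Assume SETH and fix $\epsilon>0$. In acyclic networks with $O(|V|)$ edges and polynomially bounded capacities, neither a cheapest necessary edge nor an edge of maximum vitality can be found in time $O(|V|^{2-\epsilon})$.*

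One gap remains. Theorem 6 is tight in terms of $p$, but in terms of $n$ alone it only places the liquid case between roughly $nm$ and $n^2m$. The proof of Theorem 7 does not give a faster way to find the chains.

## 3 Related Work

For undirected networks, Aneja, Chandrasekaran and Nair [4] found a most vital edge with $O(|V|)$ max flow computations, and Ausiello et al. [5] obtained all vitalities within the same bound. For directed networks, [11] finds all necessary edges within this bound. Baswana and Bhanja [6] also obtain the vitalities and the family of $|V|-1$ cuts mentioned above. Our Lemma 14 is theirs. On expanded transaction graphs these bounds are all linear in $m$.

Akrida et al. [3] and Kosyfaki et al. [14] studied the computation of a maximum flow over timestamped edges, mostly with unlimited storage at the nodes. With distinct timestamps, unlimited storage is the liquid case, since one may give every account a very large opening balance.

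Proposition 4 is an instance of the usual method for flows in networks of small width, which tabulates cut values over all subsets of a separator (see Hagerup et al. [12]). The algorithm of Theorem 6 uses the monotonicity of parametric minimum cuts [18, 10], with the time of a transaction as the parameter.

The closest lower bounds are those of Abboud, Vassilevska Williams and Yu [2] and of Krauthgamer and Trabelsi [15], for maximum flows between many pairs of nodes. As they do, we split the variables of a formula following Williams [19]. Corollary 8 is a close relative of their single-source bound, and we regard it as a by-product. Bounds excluding $2^{o(w)}|V|^{2-\epsilon}$ time at treewidth $w$ were proved for distance problems in [1].

The capacitated reduction of [15] passes information through separate nodes for every clause, which is too many to determine the base of the exponent. Theorem 5 needs about one account per encoded *variable*. We encode the variables in groups, an idea taken from Lokshtanov, Marx and Saurabh [16]. We then test the clauses in one repeatedly emptied account, and use the backlog of a second account to take a minimum over the remaining assignments. We do not know of earlier versions of Theorems 5–7.

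## 4 General Background

**Definition 9.** *The expanded network $G=(V,E)$ has a node $(v,i)$ for every account $v$ and every transaction $e_i$ that involves $v$. All nodes of $s$ are merged into one node, and so are all nodes of $t$. Transaction $e_i$ is an edge of capacity $c_i$ from $(u_i,i)$ to $(v_i,i)$. For $v\ne s,t$, a holding edge of capacity $b_i(v)$ leads from $(v,i)$ to the next node of $v$, if there is one.*

The flows of Definition 1 are exactly the flows of $G$. Every node other than $s$ and $t$ meets at most three edges.

A *cut* is a set $S\subseteq V$ with $s\in S$ and $t\notin S$. Its capacity $c(S)$ is the total capacity of the edges leaving it. Capacity is submodular:

$$c(S\cap S')+c(S\cup S')\le c(S)+c(S').$$

Transactions into $s$ or out of $t$ leave no cut, so their vitality is zero. For any other transaction $e$, of amount $c_e$, let $\mu_e$ be the least capacity of a cut that $e$ leaves. The max-flow min-cut theorem gives

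$$\lambda_e=\min(\lambda,\ \mu_e-c_e). \tag{1}$$

A cut is *closed* if no holding edge leaves it. Equivalently, whenever it contains a node of an account, it contains all later nodes of that account. In a liquid graph, a cut that is not closed has capacity above $\lambda$ even after a transaction is removed. Hence, for liquid graphs, (1) remains true when $\mu_e$ is taken over closed cuts only.

SETH [13] states that for every $\rho<1$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{\rho\nu})$. We write $[P]$ for the indicator of a condition $P$.

## 5 General Transaction Graphs

### 5.1 A Dynamic Program

**Proof (Proposition 4).** Build a layered graph with a state $(i,X)$ for each $0\le i\le m$ and each set $X$ of accounts that contains $s$ but not $t$. Join $(i-1,X)$ to $(i,Y)$ whenever $X$ and $Y$ agree outside $\{u_i,v_i\}$. This arc has length

$$\sum_{v\in X\setminus Y}b_{i-1}(v)\;+\;c_i\,[u_i\in Y,\ v_i\notin Y]. \tag{2}$$

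Given a cut $S$, let $X_i$ consist of $s$ and of the accounts whose latest node up to time $i$ exists and lies in $S$. This is a bijection between cuts and paths from $(0,\{s\})$ to layer $m$, and the length of the path is $c(S)$.

There are $O(2^nm)$ arcs. A forward pass and a backward pass give the length of a shortest such path through each arc. Removing $e_i$ only deletes the last term of (2) from the arcs into layer $i$. Thus one scan of these arcs gives $\lambda_{e_i}$. $\square$

### 5.2 Testing Patterns with Transactions

All our lower bounds go through the following problem.

**Definition 10.** *A pattern instance consists of a set $R$, a list $\mathcal I$ of subsets of $R$, a family $\Pi$ of nonempty subsets of $R$ called patterns, and subfamilies $F_1,\dots,F_N\subseteq\Pi$. Every $I\in\mathcal I$ contains the same number $D\ge1$ of patterns. A set $I\in\mathcal I$ is good if, for some $1\le j\le N$, it contains no pattern of $F_j$.*

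Put $F_0=\Pi$, and let $a_j(I)$ be the number of patterns of $F_j$ contained in $I$. Then $a_0(I)=D$, and $I$ is good exactly when $\min_{0\le j\le N}a_j(I)=0$. For $1\le j\le N$ and $\pi\in\Pi$, define

$$w_{j,\pi}=1+[\pi\in F_j]-[\pi\in F_{j-1}]\in\{0,1,2\},$$

and for $I\in\mathcal I$ define

$$L_I=\sum_{j=1}^N\sum_{\pi\in\Pi}w_{j,\pi}\min(|I\cap\pi|,\ |\pi|-1).$$

A *junction* is an account whose transactions are consecutive in time, with all incoming ones before all outgoing ones. The accounts of our construction are $s$, $t$, an account $z$, the elements of $R$, and the junctions created below.

**Construction**

Input: A pattern instance, and a positive integer $K_I$ for each $I\in\mathcal I$.
Output: A liquid transaction graph.

1. For each $I\in\mathcal I$, a new junction receives $K_I$ from $s$, pays $K_I$ to each account in $I$, and pays $K_I$ to $t$. Call the last transaction $e_I$.
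2. For each round $j=1,\dots,N$:

   (a) For each $\pi$ with $w_{j,\pi}>0$, a new junction receives $w_{j,\pi}$ from each account in $\pi$. It then pays $(|\pi|-1)w_{j,\pi}$ to $t$ and $w_{j,\pi}$ to $z$. If $|\pi|=1$, no junction is created, and the account in $\pi$ pays $w_{j,\pi}$ directly to $z$.

   (b) Account $z$ pays $D$ to $t$.
3. Give every account the opening balance $2C+1$, where $C$ is the sum of all amounts.
4. Give each $e_I$ removal cost 1, and every other transaction removal cost 2.

All balances stay above $C$, so they never restrict a flow.

**Lemma 11.** *The vitality of $e_I$ is $\max(0,\ K_I-\varphi(I))$, where*

$$\varphi(I)=L_I+(N-1)D+\min_{0\le j\le N}a_j(I).$$

**Proof.** Suppose that the accounts in $I$ have an unlimited supply and the other accounts have none. We first show that the transactions of step 2 can then deliver exactly $\varphi(I)$ to $t$. Let

$$A_j=\sum_{i=1}^{j}\ \sum_{\pi\in\Pi,\ \pi\subseteq I}w_{i,\pi}.$$

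The sum telescopes to $jD+a_j(I)-D$. Therefore

$$A_j+(N-j)D=(N-1)D+a_j(I). \tag{3}$$

For the upper bound, fix $0\le j\le N$. Every path from $I$ to $t$ uses one of the following:

- a payment from $I$ to a junction whose pattern is not contained in $I$, or a payment to $t$ from a junction whose pattern is contained in $I$;
- a payment to $z$ in a round up to $j$, made for a pattern contained in $I$;
- a payment from $z$ to $t$ in a round after $j$.

These three groups have total capacities $L_I$, $A_j$ and $(N-j)D$. By (3), at most $\varphi(I)$ reaches $t$.

For the lower bound, send $L_I$ through the junctions straight to $t$. In round $j$, every pattern $\pi\subseteq I$ can still pass $w_{j,\pi}$ to $z$. Let $z$ forward as much as it can in each round, and let $P_j$ be the total forwarded in the first $j$ rounds. Then $P_0=0$ and $P_j=\min(P_{j-1}+D,\ A_j)$, so

$$P_N=\min_{0\le j\le N}\bigl(A_j+(N-j)D\bigr).$$

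Sending only the first $P_N$ units to $z$ gives a flow of value $L_I+P_N=\varphi(I)$.

Now consider the whole graph. Sending $K_I$ through every $e_I$ saturates all transactions out of $s$, so $\lambda=\sum_I K_I$. After removing $e_I$, decompose any flow into paths. The paths that start through the junction of $I$ carry at most $\min(K_I,\varphi(I))$, and the others carry at most $\lambda-K_I$. Both bounds are attained together when the other junctions use their direct payments to $t$. $\square$

Unless stated otherwise, we take $K_I=L_I+(N-1)D+1$. By Lemma 11, $e_I$ is then necessary exactly when $I$ is good. Hence there is a necessary transaction of cost 1 exactly when some set is good.

The number $L_I$ depends on the rounds only through the sums $\sum_j w_{j,\pi}$, which can be computed once. Thus the construction time, the number of transactions and all amounts are at most $(|\mathcal I|+N)\cdot\mathrm{poly}(|\Pi|,|R|)$.

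### 5.3 Reusing One Account

The construction has many junctions. An account that is emptied holds no flow afterwards, so it can play all of them in turn.

**Lemma 12.** *All junctions can be replaced by one account $q$ and two liquid accounts $q^+,q^-$, adding two transactions per junction. The added transactions carry no flow, and the feasible flows on the original transactions are unchanged.*

**Proof.** Account $q$ opens with balance zero, and the other accounts open as in step 3, with $C$ updated. Replace each junction by a session of four stages.

1. $q$ receives the incoming payments of the junction.
2. $q^+$ pays $q$ the total amount of the outgoing payments.
3. $q$ makes the outgoing payments.
4. $q$ pays $q^-$ the total amount of the incoming payments.

The balance of $q$ is never negative, and it is zero between sessions. Since $q^+$ never receives and $q^-$ never pays, their transactions carry no flow. Thus every flow is conserved within each session, as it was at the junction.

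Conversely, take a flow that is conserved at each junction. During stage 1, the flow held by $q$ is at most the amount received so far, which is its balance. During stages 2 and 3, the balance is at least the total incoming amount. After stage 3 no flow is held. Hence the flow is feasible. $\square$

### 5.4 Reduction from SAT

**Proof (Theorem 5).** We may assume that $\epsilon<\gamma$. Choose $\delta>0$ such that

$$\rho=\frac{(1+2\delta)(1+\gamma-\epsilon)}{1+\gamma}<1.$$

Since $\log_2\binom{2\ell}{\ell}=2\ell-O(\log\ell)$, there are positive integers $\ell,h$ with $\binom{2\ell}{\ell}\ge2^h$ and $2\ell\le(1+\delta)h$.

Fix $k$ and consider a $k$-CNF formula on $\nu$ variables, where $\nu$ is large. Put $\eta=\nu/(1+\gamma)$. Form $B=\lfloor\gamma\eta/h\rfloor$ disjoint blocks of $h$ variables each. At most $\eta+h$ variables remain. Let $\beta_1,\dots,\beta_N$ be all the assignments to the remaining variables. We define a pattern instance.

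- $R$ has $2\ell$ elements for each block. The assignments to a block are represented by distinct $\ell$-subsets of its elements, called codewords.
- For each assignment $\alpha$ to all the blocks, $\mathcal I$ contains the union $I_\alpha$ of its $B$ codewords.
- For each choice of $k$ distinct blocks and each assignment to them, $\Pi$ contains the union of the $k$ codewords.
- $F_j$ consists of the patterns whose assignment, together with $\beta_j$, sets all literals of some clause to false.

No codeword contains another. So a pattern is contained in $I_\alpha$ exactly when $\alpha$ extends its assignment, and $D=\binom Bk$. A clause meets at most $k$ blocks. Hence $(\alpha,\beta_j)$ falsifies a clause exactly when $I_\alpha$ contains a pattern of $F_j$. It follows that some set is good if and only if the formula is satisfiable.

Apply the construction and Lemma 12. Both $|\mathcal I|$ and $N$ are $O(2^\eta)$, and $|\Pi|\le(2^hB)^k$. Thus the number of transactions and all amounts are at most $2^\eta\,\mathrm{poly}(\nu)$. Add unit payments from $q^+$ to $q^-$ until

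$$m=\lceil2^{(1+2\delta)\eta}\rceil,$$

and update the opening balances. All added transactions get removal cost 2. For large $\nu$ every amount is at most $m$, so all numbers are $O(m^2)$. Only $q$ fails to be liquid, and

$$n=|R|+6\le(1+\delta)\gamma\eta+6\le\gamma\log_2m.$$

An algorithm as in the theorem would decide the formula in time $m\,\mathrm{poly}(\nu)+O(m^{1+\gamma-\epsilon})=O(2^{\rho\nu})$. Since $\rho$ does not depend on $k$, this contradicts SETH. $\square$

## 6 Liquid Transaction Graphs

### 6.1 Computing All Vitalities

Fix a payer $a\ne t$ and a payee $b\ne s$. Let $g_1,\dots,g_r$ be the transactions from $a$ to $b$ in order of time, and write $g_i=(x_i,y_i)$ in $G$. Let $\mathcal L_i$ be the family of closed cuts that $g_i$ leaves. It is nonempty, since we may take $s$, $x_i$ and all later nodes of $a$. Call a member of $\mathcal L_i$ of least capacity *optimal for $i$*. By (1), it is enough to find an optimal cut for every $i$.

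**Lemma 13.** *Let $i<j$, let $S$ be optimal for $i$, and let $S'$ be optimal for $j$. Then $S\cup S'$ is optimal for $i$ and $S\cap S'$ is optimal for $j$.*

**Proof.** Since $S$ is closed and contains $x_i$, it contains $x_j$. Since $S'$ is closed and omits $y_j$, it omits $y_i$. Therefore $S\cup S'\in\mathcal L_i$ and $S\cap S'\in\mathcal L_j$. By submodularity, both are optimal. $\square$

A *task* $(J,L,H)$ consists of a nonempty interval $J$ of indices and two closed cuts $L\subseteq H$.

**Algorithm**

Input: A liquid transaction graph and a pair $(a,b)$.
Output: An optimal cut $S_i$ for every $i$.

1. Start with the single task $(\{1,\dots,r\},\ \{s\},\ V\setminus\{t\})$.
2. While there are tasks, do the following for all of them at once.

   (a) Let $j$ be a median of $J$. Find a cut $S_j\in\mathcal L_j$ of least capacity subject to $L\subseteq S_j\subseteq H$.

   (b) Replace the task by $(\{i\in J:i<j\},S_j,H)$ and $(\{i\in J:i>j\},L,S_j)$, omitting empty intervals.

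**Proof (Theorem 6, part 1).** We claim that in every task, each $i\in J$ has an optimal cut between $L$ and $H$. This is true initially. If it is true for a task, then $S_j$ is optimal for $j$, and Lemma 13 proves it for the two new tasks. Thus the output is correct.

To perform step 2(a), make the holding edges infinite, merge $L\cup\{x_j\}$ into $s$, and merge $(V\setminus H)\cup\{y_j\}$ into $t$. Edges with both ends merged contribute a constant and can be dropped. The remaining network has size $O(|H\setminus L|+1)$.

The sets $H\setminus L$ of simultaneous tasks are disjoint. We may therefore glue their networks at $s$ and $t$, and solve them all with one max flow computation of size $O(m)$. The cuts found so far are nested, and we store them as an ordered partition of $V$. Comparing the parts that contain the two ends of each edge builds the glued network in $O(m)$ time. One final sweep gives all the capacities $c(S_i)$.

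There are at most $1+\log_2r$ iterations. The values of $r$ over all $p$ pairs sum to $m$, so the bound follows from the concavity of the logarithm. $\square$

### 6.2 Lower Bounds

**Proof (Theorem 6, part 2).** Take $\delta$, $\eta$ and $m$ as in Section 5.4, and let the formula have $d$ clauses. Let $\alpha$ range over the assignments to the first $\lfloor\gamma\eta\rfloor$ variables, and let $\beta_1,\dots,\beta_N$ be the assignments to the others.

The set $R$ has two elements $i^+,i^-$ for each clause $i$, and $\Pi$ consists of all singletons. The set $I_\alpha$ contains $i^+$ if $\alpha$ satisfies clause $i$, and contains $i^-$ otherwise. Thus $D=d$. Let $F_j$ consist of the singletons $\{i^-\}$ for which $\beta_j$ does not satisfy clause $i$. Again, some set is good if and only if the formula is satisfiable.

Apply the construction without Lemma 12, and pad it to $m$ transactions by payments between two new liquid accounts. The result is liquid. Step 2 creates no junctions, so $n$ and $p$ are at most $2^{\gamma\eta}\,\mathrm{poly}(\nu)\le m^\gamma$. The rest of the calculation is unchanged. $\square$

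**Proof (Corollary 8).** Use the last reduction with $\gamma=1$. Its expanded network is acyclic and has $\Theta(m)$ nodes and edges. Giving the holding edges removal cost 2 proves the claim about the cheapest necessary edge.

For maximum vitality, contract each junction to a single node. Let $M=\max_I K_I+2D+2$, and increase every $K_I$ by $M-1$, so that $K_I\le2M$. Split each edge out of $s$ into four parallel edges of nearly equal integral capacities. Each of these has vitality at most $\lceil M/2\rceil<M-D$.

By Lemma 11, the vitality of $e_I$ is $M-\min_j a_j(I)\ge M-D$. All remaining edges have vitality zero, since the maximum flow through the edges $e_I$ avoids them. A most vital edge is therefore an $e_I$ that minimizes $\min_j a_j(I)$. Testing whether this one set is good takes time $N\,\mathrm{poly}(\nu)$ and decides the formula. $\square$

### 6.3 Chains of Cuts

Let $e$ be a necessary transaction. The minimum cuts of $G-e$ are exactly the cuts of capacity $\mu_e$ in $G$ that $e$ leaves. By submodularity, the intersection of two such cuts is another one. Let $S_e$ be the smallest of them. We will show that transactions whose cuts $S_e$ are pairwise incomparable form a forest on the accounts. Only the last of the following four lemmas uses liquidity.

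**Lemma 14 ([6, Lemma 4.1]).** *No necessary edge enters $S_e$.*

**Proof.** Lower the capacity of $e$ to $\lambda-\lambda_e$. Every cut still has capacity at least $\lambda$, and $S_e$ has capacity exactly $\lambda$. A maximum flow of the new network is thus a maximum flow of $G$ that uses no edge entering $S_e$. $\square$

Fix a set $U$ of necessary transactions such that $S_e\not\subseteq S_g$ for all distinct $e,g\in U$. For a cut $S$, let $S(e)\in\{0,1,2\}$ be the number of endpoints of $e$ in $S$.

We consider only cuts obtained from the cuts $S_e$ by unions and intersections. By Lemma 14, no edge of $U$ enters such a cut. Hence $S(e)=1$ means that $e$ leaves $S$, and union and intersection act on these numbers as maximum and minimum.

**Lemma 15.** *For distinct $e,g\in U$ we have $S_e(g)=S_g(e)\in\{0,2\}$.*

**Proof.** Suppose that $S_g(e)\ge1$ and $S_e(g)\le1$. Then $e$ leaves $S_e\cap S_g$, and $g$ leaves $S_e\cup S_g$. Submodularity forces $c(S_e\cap S_g)=\mu_e$. By the choice of $S_e$ we get $S_e\subseteq S_g$, a contradiction.

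Thus $S_g(e)\ge1$ implies $S_e(g)=2$. The same holds with $e$ and $g$ exchanged, and the lemma follows. $\square$

Let $\Gamma$ be the undirected graph on $U$ in which $e$ and $g$ are adjacent when $S_e(g)=2$.

**Lemma 16.** *If $|U|\ge2$, then $\Gamma$ or its complement is disconnected.*

**Proof.** Seinsche's theorem [17] states that this holds for every graph with at least two vertices and no induced path on four vertices. Suppose that $g_1,g_2,g_3,g_4$ is such a path, and write $S_i=S_{g_i}$. The values of the four cuts on $(g_1,g_2,g_3,g_4)$ are

$$S_1:(1,2,0,0),\quad S_2:(2,1,2,0),\quad S_3:(0,2,1,2),\quad S_4:(0,0,2,1).$$

Uncross $S_1$ with $S_3$, and $S_2$ with $S_4$:

$$\begin{aligned}
P&=S_1\cup S_3:(1,2,1,2), &\qquad P'&=S_1\cap S_3:(0,2,0,0),\\
Q&=S_2\cup S_4:(2,1,2,1), & Q'&=S_2\cap S_4:(0,0,2,0).
\end{aligned}$$

Then uncross $P$ with $Q'$, and $Q$ with $P'$:

$$\begin{aligned}
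T_1&=P\cup Q':(1,2,2,2), &\qquad T_3&=P\cap Q':(0,0,1,0),\\
T_4&=Q\cup P':(2,2,2,1), & T_2&=Q\cap P':(0,1,0,0).
\end{aligned}$$

Each $g_i$ leaves $T_i$, so $c(T_i)\ge c(S_i)$. Submodularity gives $\sum_i c(T_i)\le\sum_i c(S_i)$, so equality holds for every $i$. By the choice of $S_3$, we have $S_3\subseteq T_3$. But $S_3(g_2)=2$ and $T_3(g_2)=0$, a contradiction. $\square$

**Lemma 17.** *In a liquid transaction graph, the transactions of $U$, viewed as undirected edges between accounts, form a forest.*

**Proof.** Suppose not. Passing to a subset, we may assume that $U$ is a cycle, possibly of length two. Since the graph is liquid, all the cuts $S_e$ are closed. By Lemma 16 there are two cases.

*Case 1: $\Gamma$ is disconnected.* Let $e,e'$ lie in different components of $\Gamma$ and share an account $v$, with $e$ earlier than $e'$. We claim that $e$ is isolated in $\Gamma$ and that $v$ is its payee.

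Otherwise, take $g=e$ if $v$ is the payer of $e$, and take $g$ to be a neighbor of $e$ if it is not. In both cases $S_g$ contains the endpoint of $e$ at $v$. Being closed, it also contains the endpoint of $e'$ at $v$. By Lemma 15, $g$ is adjacent to $e'$. This is impossible, because $g$ is in the component of $e$.

Some two consecutive transactions of the cycle lie in different components, so $\Gamma$ has an isolated vertex. Let $e$ be the earliest one, and let $e'$ be the other transaction of the cycle at the payer of $e$. By the claim, $e$ cannot be earlier than $e'$. So $e'$ is earlier, and the claim makes it isolated, contrary to the choice of $e$.

*Case 2: the complement $\overline\Gamma$ is disconnected.* Let $e,e'$ lie in different components of $\overline\Gamma$ and share an account $v$, with $e$ later than $e'$. We claim that $e$ is isolated in $\overline\Gamma$ and that $v$ is its payer.

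Otherwise, the endpoint of $e$ at $v$ is outside $S_g$, where $g$ is either $e$ or a neighbor of $e$ in $\overline\Gamma$. The earlier endpoint of $e'$ at $v$ is then outside $S_g$ too. Thus $g$ and $e'$ are adjacent in $\overline\Gamma$, which is impossible.

As before, $\overline\Gamma$ has an isolated vertex. Take the latest one. The other transaction at its payee must be later and isolated, a contradiction. $\square$

**Proof (Theorem 7).** Take an antichain among the cuts $S_e$, and let $U$ contain one transaction for each of its members. If $|U|\le1$, then $|U|\le n-2$. Otherwise apply Lemma 16.

If $\Gamma$ is disconnected, every $e\in U$ has both endpoints outside some cut, so no transaction of $U$ involves $s$. If $\overline\Gamma$ is disconnected, every $e\in U$ has both endpoints inside some cut, so none involves $t$. By Lemma 17, $U$ is a forest on at most $n-1$ accounts, and $|U|\le n-2$.

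Dilworth's theorem [9] states that a finite partial order whose antichains have at most $w$ elements is a union of $w$ chains. This proves the upper bound.

To see that the bound is attained, take $n-2$ accounts with large opening balances. Each receives 2 from $s$ and then pays 1 to $t$. Each payment from $s$ is necessary. After one of them is removed, every minimum cut omits the node at which that account pays $t$, and contains the corresponding node of every other account. These $n-2$ cuts are pairwise incomparable, however they are chosen.

For the last claim, take accounts $s,t,q,q^-$, where $q$ opens with zero and the others with large balances. Repeat the following $m/3$ times: $s$ pays 2 to $q$, then $q$ pays 1 to $t$, then $q$ pays 1 to $q^-$. The holding edges of $q$ between repetitions have capacity zero. So each repetition is a separate $s$-$t$ path with capacities $2,2,1$, and the same argument gives $m/3$ pairwise incomparable cuts. $\square$

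Finally, chains cannot be replaced by single cuts in Theorem 7. Let one liquid account receive $N+1$ from $s$ and then pay $N$ to $t$, in each of $N=m/2$ rounds. Then $\lambda=N^2$. After the $j$-th payment from $s$ is removed, the cut consisting of $s$ and the nodes after round $i$ has capacity $N^2+i-(N+1)[i\ge j]$. Starting the cut in the middle of round $i$ costs $N$ more. The unique minimum is at $i=j$ and is below $\lambda$, so three accounts already require $m/2$ different cuts.
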